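# Polynomial Exact Penalization without Spurious Local Solutions for Vector Optimization over Compact Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies exact penalization and Lagrange-type duality for nonconvex vector optimization problems whose feasible set is compact and semialgebraic. No regularity condition is imposed. We prove that every such set admits a polynomial substitution of variables and a coercive polynomial penalty term, both independent of the objective, with the following property. For every Lipschitz objective and every penalty parameter above its Lipschitz constant, the local solutions of the unconstrained penalty problem are exactly the zeros of the penalty term that lie over local solutions of the constrained problem. The same holds for global solutions. Polynomial objectives are covered after multiplying the penalty term by a polynomial factor. In the new variables, one linear separation function with one multiplier gives a Lagrange saddle point over every Pareto solution. The theorem is an existence result and gives no bound on the degree or on the number of variables.

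**Keywords** Image space analysis · Vector optimization · Exact penalization · Lagrange-type duality · Semialgebraic set

**Mathematics Subject Classification** 90C29 · 90C26 · 49N15 · 14P10

## 1 Introduction

This paper deals with the penalty method for constrained nonconvex vector optimization problems. Ideally, a penalty function should be smooth, should have bounded level sets, and should have the same local and global solutions as the constrained problem for a finite value of the parameter. These demands conflict. The distance to the feasible set gives an exact penalty for Lipschitz objectives [1,2], but it is nonsmooth, and a smooth penalty term added to the objective is in general not exact [3]. The smooth exact penalties of Fletcher [4] and of Di Pillo and Grippo [5] rely on constraint qualifications. So do the constraint dissolving functions of Xiao, Liu and Toh [6], which compose the objective with an auxiliary map. It is remarked in [7] that a constraint qualification seems necessary for the latter methods.

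In the image space analysis (for short, ISA), penalty functions and Lagrangians both arise from the separation of two sets; see [8–10]. Zhu [11] developed this approach for vector problems and proved that regular separation, Lagrange saddle points and Lagrange multipliers are equivalent. He also showed that a local Pareto solution remains a local solution of a nonsmooth penalty problem when a local image regularity condition holds. A related characterization by calmness is given in [12]. These results leave open what can be done when regularity fails, and they do not exclude additional local solutions of the penalty problem.

Several partial remedies are known. For semialgebraic data, fractional powers of the residual restore exactness [13–15], at the price of Lipschitz continuity. The penalties in [16,17] are smooth only where an auxiliary variable is positive, and this variable vanishes at solutions. Levin, Kileel and Boumal [18] proved that a parametrization of the feasible set preserves local solutions for all objectives if and only if it is open. Resolution of singularities, used for polynomial optimization in [19], does not have this property. Indeed, no analytic parametrization by a manifold has it for a complementarity constraint (Remark 2.1). The triangulations of Pawłucki [20] make a continuous semialgebraic function finitely many times differentiable on a polyhedron, but they do not make it analytic. Finally, unwanted local solutions can be removed by sending them to infinity [21], which destroys the boundedness of level sets.

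Our purpose is to show that all the demands can be met together by polynomials. For every nonempty compact semialgebraic set $\mathcal R\subset\mathbb R^n$, we construct a polynomial map $\Phi:\mathbb R^N\to\mathbb R^n$ and a coercive polynomial $\psi\ge0$ with $\Phi(\{\psi=0\})=\mathcal R$. Let $f$ be a Lipschitz vector objective, let $e$ be a positive vector, and let $\pi$ exceed the Lipschitz constant of $f$ relative to $e$. Then the local solutions of
$$\min_{z\in\mathbb R^N}\ f(\Phi(z))+\pi\psi(z)e$$
are exactly the points $z$ such that $\psi(z)=0$ and $\Phi(z)$ is a local solution on $\mathcal R$ (Theorems 4.1 and 4.2). To our knowledge, this is new even for one linear objective.

The proof parametrizes a conic extension of the feasible set. It alternates resolution of singularities, which makes the parametrization proper, with a contraction of the resulting boundary, which restores openness. The first-order corrections follow the idea of [4,6]. The compactification is of the kind used in [22], and the contraction is related to the algebraic blowing down of [23]. The main new step is Proposition 3.1, where the contraction keeps the parameter space smooth and creates no local minimum.

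The remainder is arranged as follows. Section 2 introduces penalty pairs and the tools from real algebraic geometry. Section 3 constructs the parametrization. Section 4 derives exact penalization and duality, and Section 5 concludes.

## 2 Preliminaries and Penalty Pairs

Let $C=\mathbb R^\ell_+$ and fix $e=(e_1,\dots,e_\ell)\in\operatorname{int}C$. For a set $B$, we write $a\le_B a'$ iff $a'-a\in B$. The Euclidean norm is denoted by $|\cdot|$. Consider the problem
$$\text{(VOP)}\qquad \min f(x),\quad\text{s.t. } x\in\mathcal R:=\{x\in X: g(x)\in\mathbb R^m_+\},$$
where $f:\mathbb R^n\to\mathbb R^\ell$. We assume throughout that $\mathcal R$ is nonempty, closed and semialgebraic.

A point $\bar x\in\mathcal R$ is a *strong vector minimum point* (for short, strong *vmp*) iff no $x\in\mathcal R$ satisfies $f(x)\le_{C\setminus\{0\}}f(\bar x)$. Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ defines a *weak vmp*. Restricting $x$ to a neighborhood of $\bar x$ defines the local notions.

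The *image* of (VOP) at $\bar x$ is $\mathcal K=\{(f(\bar x)-f(x),g(x)):x\in X\}$. Let $\mathcal K^\delta$ be its part with $|x-\bar x|<\delta$. The local image regularity condition of [11] requires that, for some $\delta>0$, the closed cone generated by $\mathcal K^\delta-(C\times\mathbb R^m_+)$ does not meet $(C\setminus\{0\})\times\{0\}$. We shall not assume it.

**Definition 2.1** Let $\Phi:\mathbb R^N\to\mathbb R^n$ and $\psi:\mathbb R^N\to\mathbb R$ be polynomial, and put $Z=\{\psi=0\}$. We call $(\Phi,\psi)$ a *penalty pair* for $\mathcal R$ iff

- (P1) $\operatorname{dist}(\Phi(z),\mathcal R)\le\psi(z)$ for all $z\in\mathbb R^N$;
- (P2) $\Phi|_Z:Z\to\mathcal R$ is surjective and open;
- (P3) every neighborhood of a point $z\notin Z$ contains a point $z'$ with $\psi(z')<\psi(z)$ and $|\Phi(z')-\Phi(z)|\le\psi(z)-\psi(z')$.

**Example 2.1** Let $\mathcal R=\{x\in\mathbb R^2_+:x_1x_2=0\}$, $\Phi(z)=(z_1^4,z_2^4)$ and $\psi(z)=2z_1^2z_2^2$. Then (P1) and (P2) are immediate. If $0<z_2^2\le z_1^2$ and $z_2^2$ is decreased to $s$, then $\Phi$ moves by $z_2^4-s^2\le2z_1^2(z_2^2-s)$. By symmetry, (P3) holds.

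**Remark 2.1** If $\mathcal R\neq\mathbb R^n$, the map $\Phi$ cannot be the identity. Indeed, $\psi$ vanishes to second order on $Z$, whereas the distance grows linearly along a shortest segment to $\mathcal R$.

Nor can $Z$ be an analytic manifold in general. For the set in Example 2.1, the identity $\Phi_1\Phi_2=0$ on such a manifold forces one factor to vanish near each preimage of the origin. This contradicts (P2).

A *Nash manifold* is a semialgebraic analytic submanifold of a Euclidean space, and a *Nash map* is a semialgebraic analytic map. We use freely the Tarski–Seidenberg theorem, Sard's theorem and the dimension theory of semialgebraic sets [24], with $\dim\varnothing=-1$. We also need the following results.

- **(T1)** A continuous semialgebraic function on an open semialgebraic set can be approximated by a Nash function within any positive continuous semialgebraic error [24, Thm. 8.8.4].
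- **(T2)** A locally bounded semialgebraic function on an open semialgebraic set is strictly majorized by a Nash function. This follows from (T1) and the polynomial growth of semialgebraic functions of one variable [24, Sect. 2.6], applied along a proper semialgebraic exhaustion.
- **(T3)** Given a Nash map $F$ on a connected Nash manifold $M$, there is a Nash diffeomorphism of $M$ onto an open subset of a nonsingular irreducible real algebraic set, under which $F$ becomes polynomial (Artin–Mazur; [24, Thm. 8.4.4]).
- **(T4)** For two disjoint closed semialgebraic sets, there is a function $\sum_iP_i\sqrt{Q_i}$ that is positive on the first and negative on the second, where $P_i,Q_i$ are polynomials and $Q_i>0$ everywhere (Mostowski; [24, Sect. 2.7]).
- **(T5)** An irreducible real algebraic set $W$ admits a proper regular map $V\to W$, with $V$ nonsingular and irreducible, which is an isomorphism over the nonsingular points. Given a nonzero regular function $\chi$ on such a $V$, there is a further such map, an isomorphism over $\{\chi\ne0\}$, after which $\{\chi=0\}$ is a finite union of nonsingular algebraic hypersurfaces with normal crossings [25].
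- **(T6)** Let $W$ be a compact smooth manifold with boundary. Let $\sigma:W\to[a_0,a_1]$ be smooth, with $\partial W=\sigma^{-1}\{a_0,a_1\}$ and with no critical point on $\partial W$. If each component of $W$ meets $\sigma^{-1}(a_0)$, then $\sigma$ can be changed away from $\partial W$ into a Morse function $W\to[a_0,a_1]$ without critical points of index zero [26, Sects. 2, 4 and Thm. 8.1].

The next lemma replaces a Nash map, together with a prescribed derivative, by a polynomial map.

**Lemma 2.1** *Let $M\subset\mathbb R^a$ be a closed Nash submanifold. Let $F$ be a Nash map on $M$, and let $B$ be a Nash matrix function with $B(p)=DF(p)$ on $T_pM$. Then there are a closed Nash submanifold $\hat M\subset\mathbb R^a\times\mathbb R^{a'}$ and polynomial maps $P,\hat F$ such that*

*(i) the projection $\hat M\to M$ is a surjective finite Nash covering;*

*(ii) $\hat M=\{P=0\}$, and $\ker DP(p)=T_p\hat M$ for $p\in\hat M$;*

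*(iii) $\hat F=F$ and $D\hat F=(B,0)$ on $\hat M$.*

*Proof* We first obtain (i) and (ii) with $F$ among the coordinates. Apply (T3) to $(\mathrm{id},F)$ on a component of $M$, and pass to the graph of the resulting polynomial map. The component becomes an open subset $M'$ of a nonsingular algebraic set $V$. It is also closed, since $M$ is closed. Separate $M'$ from $V\setminus M'$ by (T4), and add variables subject to
$$z_i^4=Q_i,\qquad z_0^2=\textstyle\sum_iP_iz_i^2 .$$
The solutions lie exactly over $M'$, and all new variables are nonzero there. Thus (i) and (ii) hold over this component. Disjoint zero sets of two systems $P',P''$ are united by the system $(|P''|^2P',|P'|^2P'')$, which preserves (ii). This treats all components.

Denote the result by $\hat M_1=\{P^1=0\}$, and let $F_0$ be the coordinate map representing $F$. The matrix $(B,0)-DF_0$ vanishes on $\ker DP^1$, and $DP^1$ has constant rank on $\hat M_1$. Hence this matrix equals $\Xi\,DP^1$ for a Nash matrix function $\Xi$. Apply the first paragraph to $(\hat M_1,\Xi)$, so that the entries of $\Xi$ become coordinates. Then $\hat F=F_0+\Xi P^1$ satisfies (iii). □

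## 3 Open Parametrizations of the Conic Extension

Put $d=\operatorname{dist}(\cdot,\mathcal R)$, and consider the conic extension
$$E:=(\mathcal R\times\{0\})+\{(x,r):r\ge|x|\}=\{(x,r)\in\mathbb R^{n+1}:r\ge d(x)\}.$$
Its boundary $\Gamma$ is the graph of $d$. Let $\mathbf u=(0,\dots,0,1)$, and fix a simplicial cone $K\subset\{(x,r):r\ge2|x|\}$ with $\mathbf u\in\operatorname{int}K$. Then
$$E+(K\setminus\{0\})\subset\operatorname{int}E, \tag{1}$$
and there is $\gamma\ge1$ such that
$$y+r\mathbf u\in\operatorname{int}K\quad\text{whenever } r>\gamma|y|. \tag{2}$$

**Definition 3.1** A continuous map $G:M\to E$ is *$K$-open at $p$* iff $G(U)+K$ is a neighborhood of $G(p)$ in $E$ for every neighborhood $U$ of $p$. It is *$K$-open* iff this holds at every point. A map $G$ into $\mathbb R^{n+1}$ *descends at $p$* iff every neighborhood of $p$ contains a point $p'$ with $G(p)-G(p')\in\operatorname{int}K$.

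**Remark 3.1** If $G(p)\notin\Gamma$, then $K$-openness at $p$ is equivalent to descent at $p$. If $G(p)\in\Gamma$, then by (1) it means that every $G(U)$ contains a neighborhood of $G(p)$ in $\Gamma$. Descent holds whenever the derivative of $G$ at $p$, along some curve ending at $p$, belongs to $\operatorname{int}K$.

**Definition 3.2** Let $A\subset\mathbb R^{n+1}$ be algebraic. A *parametrization off $A$* is a $K$-open Nash map $G:M\to E$ on a Nash manifold whose restriction to $G^{-1}(\Gamma)$ is a proper map onto $\Gamma\setminus A$.

We shall reach $A=\varnothing$ by lowering the dimension of $A$. The first two lemmas make a parametrization proper.

**Lemma 3.1** *Suppose that there is a parametrization off $A$. Put $Y=\{x:(x,d(x))\in A\}$ and $\Omega=\mathbb R^n\setminus Y$. Then there are a Nash manifold $M_1$ and a $K$-open Nash map $G_1=(\phi_1,\rho_1):M_1\to E$ such that*

*(i) $\phi_1:M_1\to\Omega$ is proper and $G_1(M_1)\supset\Gamma\setminus A$;*

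*(ii) $\rho_1-d\circ\phi_1\le\min\{1,\operatorname{dist}(\phi_1,Y)\}$;*

*(iii) if $G_1(p)\notin\Gamma$, there are points $p'$ arbitrarily near $p$ with $\phi_1(p')=\phi_1(p)$ and $\rho_1(p')<\rho_1(p)$.*

*Proof* Let $G:M\to E$ be the given parametrization. We claim that $(p,k)\mapsto G(p)+k$ is open from $M\times K$ to $E$. Take a small neighborhood $U$ of $p$ and then a small $\theta>0$. If $y\in E$ is close enough to $G(p)+k$, then $y-(1-\theta)k$ is close to $G(p)$. It lies in $E$, trivially if $k=0$ and by (1) otherwise. So it equals $G(p')+k'$ with $p'\in U$ and $k'\in K$ small. Since $k'+(1-\theta)k$ is near $k$, the claim follows.

Let $k_0,\dots,k_n$ generate $K$, and replace $G$ by $G(p)+\sum_iz_i^2k_i$. By (1), the preimage of $\Gamma$ is unchanged. We may thus assume that $G=(\phi,\rho)$ is open and, after restriction, that $\phi(M)\subset\Omega$.

Let $\varpi\geq 0$ be a proper continuous semialgebraic function on $M$. By (T2), there is a Nash function $\beta$ on $\Omega$ with $\varpi<\beta\circ\phi$ on $G^{-1}(\Gamma)$. The map $\phi$ is proper on $\{\varpi\le\beta\circ\phi\}$, and $\rho-d\circ\phi>0$ on $\{\varpi=\beta\circ\phi\}$. Hence, by (T2) again, there is a positive continuous semialgebraic function $\varepsilon\le\min\{1,\operatorname{dist}(\cdot,Y)\}$ on $\Omega$ with
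$$\rho-d\circ\phi>\varepsilon\circ\phi\quad\text{on }\{\varpi=\beta\circ\phi\}. \tag{3}$$
By (T1), choose Nash functions with $d<\lambda_0<\lambda_1<d+\varepsilon$. Apply Sard's theorem to $(\rho-\lambda_0\circ\phi)/((\lambda_1-\lambda_0)\circ\phi)$. It gives a convex combination $\lambda$ of $\lambda_0,\lambda_1$ such that $0$ is a regular value of $\rho-\lambda\circ\phi$. Set
$$M_1=\{(p,z)\in M\times\mathbb R:\ \varpi(p)<\beta(\phi(p)),\ \rho(p)+z^2=\lambda(\phi(p))\},\qquad G_1(p,z)=G(p).$$
This is a Nash manifold, and (ii) is clear. By (3), the strict inequality in its definition may be replaced by a weak one, which gives (i).

If $G(p)\notin\Gamma$, openness gives $p'$ near $p$ with $G(p')=G(p)-s\mathbf u$ for small $s>0$. Taking $z'=\pm\sqrt{z^2+s}$ proves (iii), and hence $K$-openness at these points. At the other points $z\ne0$, so $M_1\to M$ is a local diffeomorphism there. □

**Lemma 3.2** *Suppose that there is a parametrization off $A$ and that $A\cap\Gamma\ne\varnothing$. Then there are a closed Nash submanifold $M_2$ of a Euclidean space, a proper Nash map $G_2:M_2\to E$ and Nash functions $t_1,\dots,t_k$ on $M_2$, $k\geq1$, such that, with $\tau=(t_1\cdots t_k)^2$,*

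*(i) $\{\tau=0\}=G_2^{-1}(A\cap\Gamma)$, and at each point the differentials of the vanishing $t_i$ are linearly independent;*

*(ii) $G_2$ is $K$-open where $\tau>0$, and every point of $\Gamma\setminus A$ has a preimage at which all $t_i>0$;*

*(iii) if a Nash function $F$ on an open semialgebraic set $O\subset\mathbb R^{n+1}$ vanishes on $A\cap\Gamma\cap O$, then $(F\circ G_2)/\tau$ extends to a Nash function on $G_2^{-1}(O)$.*

*Proof* Take $M_1$ from Lemma 3.1. By (T1), there is a continuous semialgebraic function $\chi_0\ge0$ on $\mathbb R^n$ that vanishes exactly on $Y$ and is Nash on $\Omega$. Put $\chi=\chi_0\circ\phi_1$, and apply (T3) to $(G_1,\chi)$ on each component of $M_1$.

Embed the resulting algebraic set in a sphere by inverse stereographic projection, and take the Zariski closure of the graph of $(G_1,\chi)$. This adds points only over the pole, and the projection to the $(G_1,\chi)$-space is proper. Now apply both parts of (T5), and take the disjoint union over the components.

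We obtain a nonsingular algebraic set $V$ containing $M_1$ as an open subset, to which $(G_1,\chi)$ extends as a proper regular map. Moreover, $\{\chi=0\}=V_1\cup\dots\cup V_k$ has normal crossings; we allow an empty $V_i$. On $\operatorname{cl}M_1$ we have $\chi=\chi_0\circ\phi_1$, so $G_1$ is proper there. Since $\phi_1:M_1\to\Omega$ is proper, $M_1$ is a union of components of $V\setminus\{\chi=0\}$.

Let $h_i$ be a vector of generators of the ideal of $V_i$. Define $M_2$ as the closure of
$$\{(p,t,\vartheta):\ p\in M_1,\ h_i(p)=t_i^2\vartheta_i,\ |\vartheta_i|=1,\ i=1,\dots,k\},$$
and put $G_2(p,t,\vartheta)=G_1(p)$. This map is proper.

Fix $(p^0,t^0,\vartheta^0)\in M_2$ and let $I=\{i:p^0\in V_i\}$. Near $p^0$, choose Nash coordinates $((s_i)_{i\in I},s')$ such that $h_i=s_iv_i$, where $v_i$ is Nash, $|v_i|=1$ and $v_i(p^0)=\vartheta_i^0$. The local orthant $\{s_i>0,\ i\in I\}$ meets $M_1$ and is therefore contained in it. Near the fixed point, $M_2$ is thus given by $s_i=t_i^2$ and $\vartheta_i=v_i(p)$ for $i\in I$, the other $t_i,\vartheta_i$ being Nash functions of $p$. Hence $M_2$ is a Nash manifold with local coordinates $((t_i)_{i\in I},s')$.

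Together with Lemma 3.1(ii), this proves (i). Assertion (ii) holds because $\{\tau>0\}$ is a covering of $M_1$ on which all signs of the $t_i$ occur. Finally, in the above coordinates $F\circ G_2$ is even in each $t_i$, $i\in I$, and vanishes when $t_i=0$. This proves (iii). □

The map $G_2$ need not be $K$-open on $\{\tau=0\}$. We repair this over a generic point of $A\cap\Gamma$ by contracting its entire fiber to one point.

**Proposition 3.1** *If there is a parametrization off a nonempty algebraic set $A$, then there is one off an algebraic set $A'$ with $\dim A'<\dim A$.*

*Proof* If $A\cap\Gamma=\varnothing$, take $A'=\varnothing$. Otherwise, use Lemma 3.2 and put $j=\dim A$.

*Step 1. The set $A'$ and a base map.* Let $h$ be a vector of generators of the ideal of $A$. Choose generic orthonormal coordinates $y=(y',y'')\in\mathbb R^j\times\mathbb R^{n+1-j}$. There is an algebraic set $A'\subset A$ with $\dim A'<j$ and the following properties.

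- Near each point of $A\setminus A'$, the set $A$ is the graph of a Nash map of $y'$, and $J=\partial h/\partial y''$ is injective.
- The set $S=(A\setminus A')\cap\Gamma$ is open and closed in $A\setminus A'$.
- For each nonempty $I$, the restriction of $y'\circ G_2$ to $\{t_i=0,\ i\in I\}$ is a submersion at all points lying over $S$.

Indeed, each property fails only on a semialgebraic subset of $A$ of dimension less than $j$, the last one by Sard's theorem. We take the Zariski closure of their union.

On $O=\mathbb R^{n+1}\setminus A'$, define the Nash map
$$b(y)=y-\big(0,(J^TJ+|h|^2\,\mathrm{Id})^{-1}J^Th\big)+\Lambda_0(y)|h|^2\mathbf u .$$
For $y\in S$, the second derivative of the last term in the direction $(0,\xi'')$ is $2\Lambda_0(y)|J\xi''|^2\mathbf u$. By (2) and (T2), the Nash function $\Lambda_0$ can therefore be chosen so that, for $y\in S$ and $\xi''\ne0$,
$$b(y)=y,\qquad\partial_{y''}b(y)=0,\qquad\partial^2_{y''}b(y)[\xi'',\xi'']\in\operatorname{int}K. \tag{4}$$
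Every point near $S$ has the form $y+(0,\xi'')$ with $y\in S$ and $\xi''$ small. By (4), near $S$ and outside $S$, the map $b$ takes values in $\operatorname{int}E$ and descends.

*Step 2. A polynomial model.* Embed $M^\circ=G_2^{-1}(O)$ as a closed Nash submanifold by coordinates $(y,t,\mu)$ with $y=G_2$. For $\mu$ one may take the coordinates of $M_2$ together with $1/|h'\circ G_2|^2$, where $h'$ defines $A'$. The map $y:M^\circ\to O$ is proper. We regard $\tau=(t_1\cdots t_k)^2$ as a function on the ambient space. In the coordinates $(y',y'',t,\mu)$, put
$$\Theta=\operatorname{diag}(\tau\,\mathrm{Id},\ \mathrm{Id},\ t_1^2,\dots,t_k^2,\ \mathrm{Id}).$$

Suppose that $\xi\perp T_pM^\circ$ and $\Theta(p)\xi\in T_pM^\circ$. Then $\langle\xi,\Theta(p)\xi\rangle=0$. If $\tau(p)>0$, this gives $\xi=0$. If $\tau(p)=0$, then $\xi$ is a linear relation on $T_pM^\circ$ among $dy'$ and the differentials of the vanishing $t_i$. Step 1 and Lemma 3.2(i) again give $\xi=0$. Consequently, the map $(p,\xi)\mapsto w=p+\Theta(p)\xi$ on the normal bundle is a local diffeomorphism along $\xi=0$. It satisfies
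$$y(w)=y(p)+\Delta,\quad\Delta:=(\tau(p)\xi',\xi''),\qquad\tau(w)=\tau(p)U,\quad U:=\prod_i(1+t_i(p)\xi_{t_i})^2 .$$
By (4) and Lemma 3.2(iii), the map
$$H(p,\xi)=\frac{y(p)-b(y(p))-Db(y(p))\Delta}{\tau(p)U}$$
is Nash near $\xi=0$. As a function of $w$, it has a well-defined value and derivative at each point of $M^\circ$. Lemma 2.1, applied to these data, gives $\hat M=\{P=0\}$ and a polynomial map $\hat H$.

Include all new variables in $\mu$, and write $v=(t,\mu)$. By (T2), there is a positive Nash function $\varrho$ on $O$ with $|v|<\varrho(y)$ on $\hat M$. Add one more coordinate to $\mu$ and impose $|v|=\varrho(y)$. This replaces $\hat M$ by a double covering, still denoted by $\hat M$. For an integer $a$ with $4a>\max\{2\deg P,\deg\hat H\}$, put
$$\sigma(y,v)=|P|^2+\big(|v|^{2a}-\varrho(y)^{2a}\big)^2 .$$
This function is polynomial in $v$ with leading term $|v|^{4a}$. It vanishes exactly on $\hat M$, and its Hessian is positive definite in directions transversal to $\hat M$.

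For $p\in\hat M$, let $T(p,\zeta)=p+(\Theta(p)\xi,\eta)$, where $\zeta=(\xi,\eta)$ and $\eta$ is a displacement of the added variables. Then $T$ is a local diffeomorphism along $\zeta=0$. For $w=T(p,\zeta)$,
$$b(y(w))+\tau(w)\hat H(w)=y(p)+R_1+\tau(p)R_2,\qquad\tau(w)\sigma(w)=\tau(p)R_3, \tag{5}$$
where
$$R_1=b(y(p)+\Delta)-b(y(p))-Db(y(p))\Delta,\quad R_2=U\,(\hat H(w)-H(p,\xi)),\quad R_3=U\sigma(w).$$
All three functions vanish to second order at $\zeta=0$.

*Step 3. The penalty weight.* A dot denotes the derivative of a function of $(p,\theta\zeta)$ with respect to $\theta$ at $\theta=1$. Let $\varpi:O\to[1,\infty)$ be proper, continuous and semialgebraic, and put $O_s=\{\varpi\le s\}$. For every $s\geq1$, there is $c\ge1$ with the following two properties.

(a) If $y(p)\in O_{s+1}$ and $|\zeta|\le1/c$, then $y(p)+\Delta\in O$, $U\ge1/2$, and
$$\dot R_1+c\,\tau(p)|\zeta|^2\mathbf u\in K,\qquad|\dot R_2|\le c|\zeta|^2,\qquad R_3\le c|\zeta|^2,\qquad\dot R_3\ge|\zeta|^2/c .$$

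(b) If $y(w)\in O_s$, then $|\hat H(w)|\le c(1+\sigma(w))$. If also $\sigma(w)\le1/c$, then $w=T(p,\zeta)$ with $y(p)\in O_{s+1}$ and $|\zeta|^2\le c\,\sigma(w)$.

Except for the inclusion in (a), these follow from compactness, Taylor's formula and the stated properties of $\sigma$. To prove the inclusion, note that
$$\dot R_1=\big(Db(y(p)+\Delta)-Db(y(p))\big)\Delta=\partial^2_{y''}b(y(p))[\xi'',\xi'']+O(|\xi''|^3)+O(\tau(p)|\zeta|^2).$$
If $y(p)$ is near $S$, the sum of the first two terms lies in $K$ by (4). On the remaining compact set, $\tau(p)$ is bounded away from zero and $\dot R_1=O(|\zeta|^2)$. In both cases, (2) gives the inclusion.

Properties (a) and (b) are semialgebraic in $(s,c)$ and persist when $c$ increases. The constant can be chosen uniformly for bounded $s$. We may therefore take $c=c(s)$ semialgebraic and locally bounded. By (T2), choose a Nash function $\Lambda$ on $O$ with
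$$\Lambda(y)>(2+2\gamma)\,c(\varpi(y)+1)^4, \tag{6}$$
and define
$$F(w)=b(y)+\tau(w)\Psi(w),\qquad\Psi(w)=\hat H(w)+\Lambda(y)\sigma(w)\mathbf u,\qquad w=(y,v).$$
Then $F=y$ on $\hat M$. By (5), the dotted derivative of $F\circ T$ equals
$$\dot R_1+\tau(p)\Big(\dot R_2+\big[\Lambda(y(w))\dot R_3+(D\Lambda(y(w))\Delta)R_3\big]\mathbf u\Big).$$
In the situation of (a), it follows from (2) that this vector lies in $\operatorname{int}K$ provided that
$$\tau(p)>0,\qquad\zeta\ne0,\qquad\Lambda(y(w))>(2+\gamma)c^2,\qquad|D\Lambda(y(w))\Delta|\le1. \tag{7}$$

*Step 4. The contraction.* Fix an integer $L>k+2a$. For $q\in(0,\infty)^k$, put $Q=q_1\cdots q_k$ and
$$\alpha(y,q,\omega)=(y,t,\mu),\qquad t_i=q_i^L/Q,\qquad\mu=\omega/Q .$$
This is a Nash diffeomorphism onto $\{t>0\}$, where $t>0$ means that all $t_i>0$. Its inverse $\beta$ is given by
$$Q=(t_1\cdots t_k)^{1/(L-k)},\qquad q_i=(t_iQ)^{1/L},\qquad\omega=Q\mu .$$
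Thus $\beta$ extends continuously to $\{t\ge0\}$ and sends every point with $\tau=0$ to $(y,0,0)$.

We have $\tau\circ\alpha=Q^{2(L-k)}$, and $\Psi$ has degree $4a<2(L-k)$ in $v$. Hence all denominators in $F\circ\alpha$ cancel. So $F\circ\alpha$ extends to a Nash map $F'$, polynomial in $(q,\omega)$, with $F'(y,0,0)=b(y)$.

When $v$ stays bounded and $t>0$, the quantities $Q$ and $q$ are bounded. Then $q_l^L=O(Q)$, $|\omega|=O(Q)$ and $Q=O(q_i)$ for all $l,i$. Therefore
$$|(q,\omega)|^L=O(q_i),\qquad i=1,\dots,k. \tag{8}$$
By (8) and (T2), there is a positive Nash function $\varepsilon$ on $O$ such that the inequalities defining
$$\mathcal D=\{(y,q,\omega):\ y\in O,\ q_i\ge\varepsilon(y)|(q,\omega)|^{2L},\ i=1,\dots,k\}$$
hold strictly on $\beta(\hat M\cap\{t>0\})$. Each point of $\mathcal D$ has either $q>0$ or $(q,\omega)=0$. Put
$$\Sigma=(S\times\{0\})\cup\beta\big(\{p\in\hat M:t(p)\ge0,\ y(p)\in\Gamma\}\big)\subset\mathcal D .$$
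On $\Sigma$ we have $F'=y$, and $y:\Sigma\to\Gamma\setminus A'$ is proper and surjective.

This map is also open. At points with $q>0$, this follows from Lemma 3.2(ii) and Remark 3.1. Over a point of $S$, the fiber is a single point, and a proper surjection is open at a point that is alone in its fiber.

*Step 5. Descent near $\Sigma$.* We claim that, at all points of $\mathcal D\setminus\Sigma$ in some neighborhood of $\Sigma$, the map $F'|_{\mathcal D}$ takes values in $\operatorname{int}E$ and descends.

Let $o_\nu\in\mathcal D\setminus\Sigma$ converge to $o\in\Sigma$. It suffices to prove the assertion along a subsequence. Put $y_0=y(o)$, $s=\varpi(y_0)+1$ and $c=c(s)$. If $o_\nu=(y_\nu,0,0)$ along a subsequence, Step 1 applies. Otherwise, let $w_\nu=(y_\nu,v_\nu)=\alpha(o_\nu)$.

If $(v_\nu)$ is bounded, then $o_\nu$ is an interior point of $\mathcal D$ for large $\nu$. This follows from (8) if $o\in S\times\{0\}$, and from the choice of $\varepsilon$ otherwise. In that case it is enough to show that $F$ descends at $w_\nu$. After passing to a subsequence, one of three cases occurs.

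*Case 1: $|v_\nu|\to\infty$.* Then $o\in S\times\{0\}$. For large $\nu$, we have $b(y_\nu)\in E$ and $\Psi(w_\nu)\in\operatorname{int}K$, so $F'(o_\nu)\in\operatorname{int}E$. The scaling $(q,\omega)\mapsto\theta(q,\omega)$, $0<\theta\le1$, preserves $\mathcal D$. It multiplies $\tau$, $t$ and $\mu$ by $\theta^{2k(L-k)}$, $\theta^{L-k}$ and $\theta^{1-k}$, respectively. The derivative of $F'$ at $\theta=1$ is thus
$$\tau\,\Lambda(y)|v|^{4a}\big(\lambda\mathbf u+O(1/|v|)\big),\qquad\lambda\ge2k(L-k)-4a(k-1)>4a .$$
It belongs to $\operatorname{int}K$ for large $\nu$.

*Case 2: $w_\nu\to w_0$ and $\sigma(w_\nu)>c^{-3}$.* Again $o\in S\times\{0\}$, since otherwise $w_0\in\hat M$. Hence $t_i(w_0)=0$ for some $i$. By (b), $|\hat H(w_0)|\le2c^4\sigma(w_0)$, so (2) and (6) give $\Psi(w_0)\in\operatorname{int}K$. For large $\nu$, we obtain $F(w_\nu)\in\operatorname{int}E$ and
$$t_i\,\partial_{t_i}F=\tau\,(2\Psi+t_i\,\partial_{t_i}\Psi)\in\operatorname{int}K\quad\text{at }w_\nu .$$

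*Case 3: $w_\nu\to w_0$ and $\sigma(w_\nu)\le c^{-3}$.* By (b), $w_\nu=T(p_\nu,\zeta_\nu)$ with $y(p_\nu)\in O_{s+1}$ and $|\zeta_\nu|\le1/c$. Here $\tau(p_\nu)>0$. We may assume that $(p_\nu,\zeta_\nu)\to(p_0,\zeta_0)$, and we show that the corresponding $\Delta_0$ is zero.

If $o\notin S\times\{0\}$, then $\sigma(w_\nu)\to0$, so $\zeta_0=0$. If $o\in S\times\{0\}$, then $\tau(p_0)=0$, and both $y(p_0)$ and $y_0=y(p_0)+\Delta_0$ belong to $S$. By (4), $R_1(p_0,\zeta_0)=\Delta_0$. Integrating the inclusion in (a) gives $\Delta_0\in K$. Since both points lie in $\Gamma$, (1) yields $\Delta_0=0$.

Suppose that $\zeta_\nu\ne0$. Since $\Delta_\nu\to0$, conditions (7) hold at $(p_\nu,\theta\zeta_\nu)$ for all $0<\theta\le1$ when $\nu$ is large. Thus $F$ descends at $w_\nu$, and integration gives $F(w_\nu)\in y(p_\nu)+\operatorname{int}K\subset\operatorname{int}E$.

Suppose instead that $\zeta_\nu=0$. Then $w_\nu\in\hat M$, and $y_\nu\in E\setminus\Gamma$ because $o_\nu\notin\Sigma$. Descent follows from Lemma 3.2(ii) and Remark 3.1. This proves the claim.

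*Step 6. Conclusion.* The points of $\mathcal D\setminus\Sigma$ at which the assertion of Step 5 fails form a semialgebraic set whose closure misses $\Sigma$. So the assertion holds on $\mathcal N\setminus\Sigma$ for a relatively open semialgebraic neighborhood $\mathcal N$ of $\Sigma$ in $\mathcal D$. By Step 4 and Remark 3.1, $F':\mathcal N\to E$ is $K$-open, and the preimage of $\Gamma$ is $\Sigma$. Set
$$M'=\{(y,q,\omega,z):\ (y,q,\omega)\in\mathcal N,\ \ q_i-\varepsilon(y)|(q,\omega)|^{2L}=z_i^2,\ i=1,\dots,k\}.$$
These equations have independent differentials over $\Sigma$. Indeed, over $S\times\{0\}$ their derivative in $q$ is the identity, and over the rest of $\Sigma$ all $z_i\ne0$. After shrinking $\mathcal N$, the set $M'$ is therefore a Nash manifold. The projection $M'\to\mathcal N$ is open, proper and surjective. Its composition with $F'$ is a parametrization off $A'$. □

**Theorem 3.1** *There are a Nash manifold $M$ and a $K$-open Nash map $G=(\phi,\rho):M\to E$ such that $\phi:M\to\mathbb R^n$ is proper and $G(M)\supset\Gamma$. Moreover, every $p$ with $G(p)\notin\Gamma$ is a limit of points $p'$ with $\phi(p')=\phi(p)$ and $\rho(p')<\rho(p)$.*

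*Proof* The function $d$ is Nash outside a closed semialgebraic set of dimension less than $n$. Let $A$ be the Zariski closure of the part of $\Gamma$ over this set. Then $\Gamma\setminus A$ is a Nash manifold, and its inclusion in $E$ is a parametrization off $A$. Finitely many applications of Proposition 3.1 give a parametrization off $\varnothing$. Lemma 3.1 completes the proof. □

## 4 Exact Penalization and Lagrange-Type Duality

We first pass from the manifold in Theorem 3.1 to a whole Euclidean space.

**Theorem 4.1** *Every nonempty compact semialgebraic set $\mathcal R\subset\mathbb R^n$ has a penalty pair $(\Phi,\psi)$ in which $\psi$ is coercive.*

*Proof* *Step 1. A compact manifold.* Take $M$ and $G=(\phi,\rho)$ from Theorem 3.1. Choose $\varrho$ such that $\mathcal R\subset\{|x|<\varrho\}$ and $\varrho^2$ is a regular value of $|\phi|^2$. Then
$$M_0=\{(p,s):|\phi(p)|^2+s^2=\varrho^2\}$$
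is a compact Nash manifold, on which we continue to write $G=(\phi,\rho)$.

This pair has properties (P2) and (P3) on $M_0$. Property (P2) follows from Remark 3.1. At points with $G(p)\notin\Gamma$, (P3) is the last assertion of Theorem 3.1. If $G(p)=(x,d(x))$ with $d(x)>0$, move $x$ slightly toward a nearest point of $\mathcal R$. The new point $x'$ stays in the ball and satisfies $d(x)-d(x')=|x-x'|$. By Remark 3.1, $(x',d(x'))$ is attained near $p$.

Apply Lemma 2.1 to $G$ on $M_0$, taking $B$ to vanish on normal vectors. Add a variable so that the resulting manifold $\hat M\subset\mathbb R^N$ lies on a sphere. As in Step 2 of Proposition 3.1, now with $\Theta=\mathrm{Id}$, we obtain tubular coordinates $T(p,\zeta)$ and a polynomial map $\hat G$ with
$$\hat G(T(p,\zeta))=G(p)+O(|\zeta|^2). \tag{9}$$
We also obtain a polynomial $\sigma\ge0$ with leading term $|z|^{4a}$, which vanishes exactly on $\hat M$ and has positive definite transversal Hessian there.

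*Step 2. Removing the other local minima of $\sigma$.* Outside a ball, $\langle z,\nabla\sigma(z)\rangle\ge1$. Choose a small regular value $a_0>0$ such that $\sigma$ has no critical value in $(0,a_0]$. Choose a large regular value $a_1$ such that $\{\sigma\le a_1\}$ contains that ball. This sublevel set is star-shaped, so every component of $\{a_0\le\sigma\le a_1\}$ meets $\{\sigma=a_0\}$.

By (T6), there is a smooth function $q_0>0$, equal to $1$ near $\hat M$ and for $|z|\ge r$ with $r$ large, such that $\sigma q_0$ has only finitely many critical points outside $\hat M$. They are nondegenerate and have positive index. Let $k$ be their number.

Take a polynomial $q_1$ that is $C^2$-close to $q_0$ on $\{|z|\le3r\}$, and put
$$\chi=\sigma\cdot\big(q_1+(|z|/2r)^{2I}\big),$$
where the integer $I$ is large and exceeds $\deg\hat G+\deg\sigma+2k$.

On $\{|z|\le r\}$, the second factor is $C^2$-close to $q_0$. Hence the critical set of $\chi$ there consists of $\hat M$ and $k$ nondegenerate points $z^1,\dots,z^k$ of positive index. On $\{r\le|z|\le3r\}$, both summands of $\chi$ have positive radial derivative. On $\{|z|\ge3r\}$, the power term dominates $q_1$ and its radial derivative. Thus $\chi>0$ outside $\hat M$, and there are no further critical points. Moreover, $\chi$ and $\langle z,\nabla\chi\rangle$ grow at least like $|z|^{2I}$.

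By Hermite interpolation, there is a polynomial map $R$ of degree at most $2k$ such that $\tilde G=\hat G+\sigma R$ satisfies $D\tilde G(z^i)=0$ for all $i$. The map $\tilde G$ still satisfies (9), and $\deg\tilde G<I$.

*Step 3. The pair.* For a large constant $\Lambda$, define
$$(\Phi,\psi)=\tilde G+\Lambda\chi\,\mathbf u .$$
On $\hat M$, this map equals $G$.

In a small tube around $\hat M$, chosen independently of $\Lambda$, the dotted derivative of $\tilde G\circ T$ is $O(|\zeta|^2)$. That of $\chi\circ T$ is at least a positive multiple of $|\zeta|^2$. For large $\Lambda$, the dotted derivative of $(\Phi,\psi)\circ T$ therefore lies in $\operatorname{int}K$ when $\zeta\ne0$. At such points, $\psi>0$ and $(\Phi,\psi)$ descends.

Outside the tube, there is a constant $c$ with
$$|\tilde G|\le c\chi,\qquad\|D\tilde G\|\le c|\nabla\chi| .$$
The second bound holds near each $z^i$ by nondegeneracy, and both bounds hold at infinity by the degree estimate. For large $\Lambda$, it follows that $\psi\ge\chi$ outside the tube, so $\psi$ is coercive. It also follows that $(\Phi,\psi)$ descends along $-\nabla\chi$ wherever $\nabla\chi\ne0$.

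At $z^i$, move a distance $s$ along an eigenvector of the Hessian of $\chi$ with negative eigenvalue. Then $\chi$ decreases by at least a positive multiple of $s^2$, while $\tilde G$ changes by $O(s^2)$. So descent holds there too when $\Lambda$ is large.

Descent implies the inequalities in (P3), because $K\subset\{(x,r):r\ge2|x|\}$. Together with Step 1, this proves $\psi\geq0$, (P2) and (P3).

Finally, fix $z$ and $\theta\in(0,1)$. The coercive function $\psi+\theta|\Phi-\Phi(z)|$ has a minimizer, which belongs to $Z$ by (P3). Hence $\theta\operatorname{dist}(\Phi(z),\mathcal R)\le\psi(z)$. Letting $\theta\to1$ gives (P1). □

We now apply the pair to (VOP). Let $\operatorname{lip}f_i(x)$ denote the infimum of the Lipschitz constants of $f_i$ on neighborhoods of $x$.

**Assumption $\mathcal L$** There are $\kappa\ge0$ and an integer $j\ge0$ such that
$$\operatorname{lip}f_i(x)\le\kappa e_i\,(1+\operatorname{dist}(x,\mathcal R))^j,\qquad\forall x\in\mathbb R^n,\ i=1,\dots,\ell .$$

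Every Lipschitz map satisfies this assumption with $j=0$. If $\mathcal R$ is compact, every polynomial map of degree at most $j+1$ satisfies it for some $\kappa$. Put $\psi_j=\psi(1+\psi)^j$ and consider the vector penalty problem
$$\text{(VPP)}\qquad\min_{z\in\mathbb R^N}\ L(z,\pi):=f(\Phi(z))+\pi\psi_j(z)e .$$
The function $L$ is as smooth as $f$, and it is polynomial when $f$ is.

**Theorem 4.2** (Exact penalization) *Let $(\Phi,\psi)$ be a penalty pair for $\mathcal R$, let $f$ satisfy Assumption $\mathcal L$, and let $\pi>\kappa$. Then the following assertions hold.*

*(i) A point $z\in\mathbb R^N$ is a local strong (local weak) vmp to* (VPP) *if and only if $z\in Z$ and $\Phi(z)$ is a local strong (local weak) vmp to* (VOP).

*(ii) The same equivalence holds for strong and for weak vmps, and $L(\mathbb R^N,\pi)+C=f(\mathcal R)+C$.*

*(iii) If $\mathcal R$ is compact and $\psi$ is coercive, as in Theorem 4.1, then every component of $L(\cdot,\pi)$ is coercive.*

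*Proof* Let $z\notin Z$ and $\kappa<\kappa'<\pi$. Choose $z'$ as in (P3), sufficiently close to $z$, and put $\delta=(1+\psi(z))^j(\psi(z)-\psi(z'))>0$. By (P1) and Assumption $\mathcal L$,
$$f(\Phi(z'))\le_Cf(\Phi(z))+\kappa'\delta e,\qquad\psi_j(z')\le\psi_j(z)-\delta .$$
Hence $L(z',\pi)\le_{\operatorname{int}C}L(z,\pi)$. So $z$ is not a local weak vmp, and it is therefore not a vmp of any of the four kinds.

Next, take any $z$, and let $x$ be a nearest point of $\mathcal R$ to $\Phi(z)$. Applying Assumption $\mathcal L$ along the segment between them and using (P1), we get
$$f(x)+(\pi-\kappa)\psi_j(z)e\le_CL(z,\pi). \tag{10}$$
This proves (iii). Since $\Phi(Z)=\mathcal R$ and $L(\cdot,\pi)=f\circ\Phi$ on $Z$, it also proves the equality of sets in (ii).

It remains to consider $\bar z\in Z$. Put $\bar x=\Phi(\bar z)$, and let $B$ be $C\setminus\{0\}$ or $\operatorname{int}C$. If $L(z,\pi)\le_BL(\bar z,\pi)$, then the point $x$ in (10) satisfies $f(x)\le_Bf(\bar x)$ and $|x-\bar x|\le2|\Phi(z)-\bar x|$. Conversely, if $x\in\mathcal R$ and $f(x)\le_Bf(\bar x)$, then every $z\in Z$ with $\Phi(z)=x$ satisfies $L(z,\pi)\le_BL(\bar z,\pi)$. By (P2), such a $z$ exists, and it can be taken near $\bar z$ when $x$ is near $\bar x$. This proves the equivalences in (i) and (ii). □

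In the terminology of [11], $L$ is the Lagrange-type function of the lifted problem
$$\text{(LVOP)}\qquad\min f(\Phi(z)),\quad\text{s.t. }z\in\mathbb R^N,\ -\psi_j(z)\ge0,$$
with respect to the linear regular weak separation function $w(u,v;\pi)=u+\pi ve$, $\pi\ge0$.

**Corollary 4.1** *Let $(\Phi,\psi)$ be a penalty pair for $\mathcal R$, let $f$ satisfy Assumption $\mathcal L$, and fix $\hat\pi>\kappa$. For every $\bar z\in Z$, the following assertions are equivalent:*

*(i) $\Phi(\bar z)$ is a strong vmp to* (VOP);

*(ii) $w(u,v;\hat\pi)\notin C\setminus\{0\}$ for all $(u,v)$ in the image of* (LVOP) *at $\bar z$;*

*(iii) $L(z,\hat\pi)\not\le_{C\setminus\{0\}}L(\bar z,\hat\pi)\not\le_{C\setminus\{0\}}L(\bar z,\pi)$ for all $z\in\mathbb R^N$ and $\pi\ge0$.*

*Proof* At the image point of $z$, we have $w(u,v;\hat\pi)=L(\bar z,\hat\pi)-L(z,\hat\pi)$. Moreover, $L(\bar z,\cdot)$ is constant. Hence (ii) and (iii) both say that $\bar z$ is a strong vmp to (VPP), and Theorem 4.2(ii) applies. □

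Thus one multiplier serves all strong vmps. Whenever a strong vmp exists, in particular when $\mathcal R$ is compact, (LVOP) has the zero duality gap property by [11, Thm. 3.2]. The following example compares Theorem 4.2 with penalization in the original variables.

**Example 4.1** Describe the set of Example 2.1 by $X=\mathbb R^2$ and $g(x)=(x_1,x_2,-x_1x_2)$. Let $e=(1,1)$ and
$$f(x)=(x_1-x_2,\ x_2-x_1)-\min\{x_1,x_2\}\,e .$$
Since $f_1+f_2=0$ on $\mathcal R$, every feasible point is a strong vmp.

At $x=(s,s)$ with $s>0$, we have $f(x)=-se$, and the constraint violation is $s^2$. So the local image regularity condition fails at the origin. No multiple of the violation, added in the direction $e$, gives an exact penalty there.

On the other hand, Assumption $\mathcal L$ holds with $j=0$ and $\kappa=\sqrt5$. For $\pi>\sqrt5$, the local weak vmps of $f(z_1^4,z_2^4)+2\pi z_1^2z_2^2\,e$ are exactly the points with $z_1z_2=0$, and all of them are strong vmps.

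## 5 Conclusions

We proved that every nonempty compact semialgebraic feasible set has a polynomial penalty pair with a coercive penalty term. For Lipschitz or polynomial vector objectives, the resulting unconstrained problem retains every local and global solution and acquires no spurious one. No convexity, constraint qualification or image regularity is required. After the substitution of variables, linear separation in the image space holds over all strong vmps with a common multiplier.

The construction uses resolution of singularities, and we obtain no useful bound on its size. A solution of (VOP) may have many preimages, and stationary points that are not local solutions are not controlled. It remains open whether small penalty pairs exist for the main classes of degenerate constraints, and whether every unbounded closed semialgebraic set has a penalty pair with $(\Phi,\psi)$ proper.
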